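# A Zero-One Law for Streaming k-Service Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-service clustering we choose $k$ facilities to minimize the total cost of serving a set of points. Braverman, Meyerson, Ostrovsky, Roytman, Shindler, and Tagiku (SODA 2011) gave a one-pass constant approximation with memory nearly linear in $k$, provided that the service cost satisfies an $\alpha$-approximate triangle inequality. We ask which service costs allow such an algorithm, and with what ratio.

We answer both questions for every class of finite cost functions that is closed under taking far-apart copies. No symmetry, monotonicity, or triangle inequality is assumed. Two explicit patterns in the cost matrix determine a threshold $\rho^*\in[1,\infty]$. Every ratio above $\rho^*$ is achievable in one pass with $k\cdot\mathrm{polylog}$ bits, and every ratio below $\rho^*$ requires $\Omega(k^2)$ bits in the worst case. Here the candidate facilities are announced after the stream, and the algorithm reports a bound on its cost.

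For $\alpha$-approximate triangle inequalities the threshold is exactly $\alpha$. This holds even when all facilities are available, no cost is reported, and the data is well-clusterable. We also determine the threshold for every nondecreasing, polynomially bounded function of a metric, and show that it equals 1 for Kullback–Leibler divergence. Finally, for any single cost function, a one-pass $\rho$-approximation implies a one-pass $(1+\varepsilon)$-approximation whose memory is larger by a factor $\rho k\cdot\mathrm{polylog}$.

## 1 Introduction

We study $k$-service clustering in the streaming model with an arbitrary cost function. Points of a set $X$ arrive one at a time, and serving a point $x$ from a facility $y\in Y$ costs $\delta(x,y)$. After the last point we must name $k$ facilities of small total service cost.

Braverman et al. [9] solved this problem up to a constant factor, storing $O(k\log n)$ points, whenever $\delta(a,c)\le\alpha[\delta(a,b)+\delta(b,c)]$. Their ratio grows as $\alpha^7$. This leaves two questions. Is something like a triangle inequality necessary for memory nearly linear in $k$? And when such memory suffices, what is the best ratio?

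Our main result (Theorem 6.1) answers both. Consider a group of points that one facility serves cheaply. A triangle inequality says that all other facilities treat these points alike. We identify two ways in which this can fail.

- In a *$\rho$-splitter*, each point has a private facility that is more than $\rho$ times as expensive for the others.
- In a *blocker*, each point can be left at a very large cost while all the others are served cheaply.

These are the only obstructions. If both have at most polylogarithmic size, then ratio $(1+\varepsilon)\rho$ is achievable with $k\cdot\mathrm{polylog}$ bits. If either is larger, then far-apart copies of it force $\Omega(k^2)$ bits for ratio $(1-\varepsilon)\rho$. Table 1 lists the results.

| Result | Service cost | Ratio | Memory |
|---|---|---|---|
| [9] | $\alpha$-approximate triangle inequality | $O(\alpha^7)$ times the offline ratio | $O(k\log n)$ points |
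| Theorem 6.1 | any class closed under copies | above $\rho^*$ | $\tilde O(k)$ |
| Theorem 6.1 | any class closed under copies | below $\rho^*$ | $\Omega(k^2)$ |
| Corollary 6.1 | $\alpha$-approximate triangle inequality | above $\alpha$ | $\tilde O(k)$ |
| Corollary 6.1 | $\alpha$-approximate triangle inequality | in $(1,\alpha)$ | $\tilde\Theta(k^2)$ |
| Corollary 6.3 | Kullback–Leibler divergence | $1+\varepsilon$ | $\tilde O(k)$ |

*Table 1: One-pass $k$-service clustering. The tilde hides polynomials in $\log n$ and in the bit lengths of points, facilities, and costs.*

The results concern memory only. Our algorithm enumerates facilities and sets of facilities, so it is not a polynomial-time algorithm like that of [9]. The general threshold is exact for the problem of Definition 1.1, which has a list of candidate facilities and a reported cost. Without these two features, we obtain the law for all divergences up to polylogarithmic factors in the ratio, and exact thresholds for the families in Corollaries 6.1–6.3.

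### 1.1 Related Work

Streaming $k$-median began with Guha, Mishra, Motwani, and O'Callaghan [19]. Charikar, O'Callaghan, and Panigrahy [12] reached $k\cdot\mathrm{polylog}\,n$ memory using Meyerson's online facility location algorithm [25]. They also gave an algorithm for arbitrary distance functions, which is the closest earlier work on costs with no triangle inequality. The approximate triangle inequality of [9] is retained in later work on stream order [22] and adaptive inputs [16].

Coresets give $(1+\varepsilon)$-approximations for particular costs. These include powers of metrics [20, 14, 18], M-estimators [8], and Bregman divergences comparable to a squared Euclidean distance [24]. In Euclidean space, streaming algorithms now match the best offline coreset sizes [17]. All of these results give sufficient conditions.

Necessary and sufficient conditions are known for statistics of a frequency vector. Braverman and Ostrovsky [10] proved the first such zero-one law, and further characterizations appear in [7, 5]. Brakensiek and Guruswami [6] characterized the size of sparsifiers for families of Boolean functions. We know of no earlier characterization for streaming clustering.

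### 1.2 High Level Ideas

We first divide the stream into $k\cdot\mathrm{polylog}$ *cells*. Each cell is served by one facility, and the total cost is within a logarithmic factor of optimal. This step works for every cost function.

A separate $k$-facility coreset for each cell would take about $k^2$ memory in total. The two forbidden patterns reduce the memory per cell to polylogarithmic. With no large $\rho$-splitter, any set of facilities has a polylogarithmic subset that serves the cell almost as well, losing a factor $\rho$. With no large blocker, a small sample of the cell estimates the cost of every such subset.

Both statements apply only to costs well above the cell's radius. One additional sample, shared by all cells, accounts for the smaller costs. The factor $\rho$ is lost once, when a query is answered, so it does not accumulate during the stream.

For the lower bounds we store about $k$ bits in each of about $k$ copies of a pattern. A query spends one facility on each copy but one. Its remaining facilities read the last copy.

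### 1.3 Our Techniques vs. Prior Work

The division into cells combines known ideas: Meyerson's rule, the phases of [12, 9], weight doubling [11], and the rounding used for online covering [1, 2]. The cells correspond to Chen's rings [14]. Their samples use sensitivity sampling [23, 18] and merge-and-reduce [4, 20]. Lemma 3.1 is a version of a lemma on feedback graphs [3].

The reduction for blockers resembles the quadratic lower bound for streaming vertex cover [15]. The isolated sets in Section 5 are real-valued analogues of the non-redundant sets of [6]. The new contributions are the two patterns, the proof that excluding them is sufficient, and the agreement of the ratios in the upper and lower bounds.

### 1.4 Definitions

A *cost function* is a map $\delta:X\times Y\to\{0\}\cup[1,\Lambda]$ with $X,Y$ finite. It is known to the algorithm. It is a *divergence* if $X=Y$ and $\delta(x,y)=0$ exactly when $x=y$.

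The stream $P$ is a multiset of at most $n$ points of $X$. Write $\delta(x,K)=\min_{y\in K}\delta(x,y)$ and $\mathrm{cost}(K)=\sum_{x\in P}\delta(x,K)$, where sets of facilities are always nonempty. Put
$$\ell=\log_2(8|X||Y|\Lambda),\qquad L=\ell+\log_2 n.$$
"With high probability" means with failure probability at most $2^{-cL}$, for any desired constant $c$.

**Definition 1.1 (approximation).** After the stream, a set $F\subseteq Y$ of candidates is announced. A *$\rho$-approximation* outputs $K\subseteq F$ with $|K|\le k$, and a number $v$, such that
$$\mathrm{cost}(K)\le v\le\rho\min_{K'\subseteq F,\ |K'|\le k}\mathrm{cost}(K').$$
It must succeed with probability at least $2/3$ for each fixed $P$ and $F$. In the *plain* problem, $F=Y$ and $v$ is not reported. We write $OPT$ for the optimum with $F=Y$.

**Definition 1.2 (splitter).** Let $\rho\ge1$ and $m\ge2$. A *$\rho$-splitter of order $m$* consists of a number $\theta>0$, points $x_1,\dots,x_m$, and facilities $h,y_1,\dots,y_m$ such that for all $i\ne j$,
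$$\delta(x_i,h)\le\theta/m,\qquad\delta(x_i,y_i)\le\theta,\qquad\delta(x_j,y_i)>\rho\theta.$$

**Definition 1.3 (blocker).** A *blocker of order $m\ge2$* consists of $\theta>0$, points $x_1,\dots,x_m$, and facilities $h$ and $y_{ij}$ such that for all $i\ne j$,
$$\delta(x_i,h)\le\theta,\qquad\delta(x_j,y_{ij})\le\theta,\qquad\delta(x_i,y_{ij})>m^5\theta.$$

In both patterns we call $h$ the *hub*. A pattern contains patterns of all smaller orders, and its order is at most $|X|$. An $m^5$-splitter of order $m$ is a blocker, by taking $y_{ij}=y_j$.

**Definition 1.4 (width).** The *$\rho$-width* $w_\rho(\delta)$ is the least $m\ge2$ such that $\delta$ has no $\rho$-splitter and no blocker of order $m$.

**Definition 1.5 (copies).** The cost function $\delta^{(k)}$ consists of $k$ disjoint copies of $\delta$, with cost $k\Lambda$ between different copies. A class is *closed under copies* if it contains every $\delta^{(k)}$ whenever it contains $\delta$.

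A pattern in $\delta^{(k)}$ has $\theta<k\Lambda$, so it lies inside one copy. Thus any class can be closed under copies without changing its widths.

## 2 Streaming Algorithm for k-Service Clustering

Fix $\rho\ge1$ and $0<\varepsilon\le1/2$, and let $m=w_\rho(\delta)$. We may assume $\rho\le m^5$, since there is no $m^5$-splitter of order $m$.

Algorithm 1 uses $\kappa=C_1kL$ and $Q=\lceil C_2kL\rceil$, for sufficiently large constants $C_1,C_2$. An iteration of its outer loop is a *phase*. The weights $\omega$ are recomputed when needed from the requests of the current phase, each of which takes $O(L)$ bits to record.

**Algorithm 1** One-pass summary for $k$-service clustering.

```
 1: A ← {an arbitrary facility};  λ ← 1/2
 2: while unread points remain do
 3:    f ← λ/k;  ω(y) ← 1 for every y in Y
 4:    add each y to A with probability min{κ/|Y|, 1}
 5:    while unread points remain and this phase has made fewer than Q requests do
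 6:       x ← next point;  c ← δ(x, A)
 7:       with probability min{c/f, 1}, make a request:
 8:          S ← {y : δ(x, y) < c/2}
 9:          add each y in S to A with probability min{κ·ω(y)/ω(Y), 1}
10:          double ω(y) for every y in S
11:          add to A a facility of Y that is cheapest for x
12:       h_x ← a facility of A that is cheapest for x
13:       τ_x ← least power of two ≥ m·δ(x, h_x), or 0 if δ(x, h_x) = 0
14:       b_x ← (1+ε)·ρ·τ_x
15:       give x to the sample of cell (h_x, τ_x) and to the shared sample
16:    λ ← 2λ
```

Section 3.3 specifies the two kinds of samples. The cell samples rely on a standard fact.

Let $\mathcal F$ be a finite family of nonnegative functions on a set $U\subseteq X$. In a multiset with weights $w$, the *sensitivity* of $x$ is
$$\max_{\phi\in\mathcal F}\frac{w(x)\phi(x)}{\sum_z w(z)\phi(z)},$$
with $0/0=0$.

**Fact 2.1 ([23, 18, 4, 20]).** *Suppose that the sensitivities sum to at most $T$ in every multiset over $U$ whose weights are at least 1 and sum to at most $2n$. For $0<\eta<1$, one pass with $(T+1)\log(2|\mathcal F|)\,\mathrm{poly}(L/\eta)$ bits estimates all the stream sums $\sum_x\phi(x)$, $\phi\in\mathcal F$, within $1\pm\eta$, with high probability.*

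To see this, sample points in proportion to their sensitivities and reweight them. Chernoff and union bounds give error $\eta/(4L)$ at each of the at most $L$ levels of merge-and-reduce. Adding the constant function to $\mathcal F$ keeps the total weight below $2n$.

## 3 A (1+ε)ρ Approximation

### 3.1 Online Facility Location without a Triangle Inequality

We use a martingale form of the Chernoff bound. Suppose coins are flipped with adaptively chosen biases. Let $N$ be the number of heads so far and $\Pi$ the sum of the biases so far. Both $e^{N-2\Pi}$ and $e^{\Pi/2-N}$ are supermartingales. Hence, with high probability, at all times
$$N\le2\Pi+O(L)\qquad\text{and}\qquad\Pi\le2N+O(L).\tag{1}$$

**Theorem 3.1.** *For every cost function, with high probability Algorithm 1 ends with $|A|=O(kL^3)$ and $\sum_{x\in P}\delta(x,h_x)\le O(L)\cdot OPT$.*

*Proof.* Call the first phase with $\lambda\ge OPT$ *critical*. It is among the first $L$ phases, so we take union bounds over those phases only.

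We first show that every requested set is *light*, meaning $\omega(S)\le\omega(Y)/(2k)$. Fix a phase and a set $S\subseteq Y$. Call $\kappa/|Y|$ in line 4, and $\kappa\omega(y)/\omega(Y)$ in line 9, the *intensity* of the corresponding coin. Let $I$ be the total intensity spent on members of $S$ so far in the phase.

A coin of intensity $u$ fails with probability at most $e^{-u}$. Therefore $\mathbf 1[S\cap A=\emptyset]\,e^{I}$ is a supermartingale. Each unit of weight was created together with intensity $\kappa/\omega(Y)$, and $\omega(Y)$ never decreases within a phase. So $I\ge\kappa\,\omega(S)/\omega(Y)$.

It follows that the probability that $S$ is ever both disjoint from $A$ and not light is at most $e^{-\kappa/(2k)}$. At most $|X||Y|$ nonempty sets can be requested, and a set is disjoint from $A$ when it is requested. A union bound proves the claim.

Next we show that no phase follows the critical one. Let $K^*$ be optimal. Call a request *good* if its set meets $K^*$, and *bad* otherwise. A bad request has $c\le2\delta(x,K^*)$. The biases of the coins that could produce bad requests in the critical phase therefore sum to at most $2\,OPT/f\le2k$. By (1), the number $N_b$ of bad requests is $O(k+L)$.

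After $N_g$ good requests, some member of $K^*$ has weight at least $2^{N_g/k}$. Since all requests are light,
$$2^{N_g/k}\le|Y|\Big(1+\frac1{2k}\Big)^{N_g+N_b}.$$
This gives $N_g\le6k\ln|Y|+3N_b$. Thus the critical phase makes fewer than $Q$ requests and reads the rest of the stream.

In each phase, the biases in lines 4 and 9 sum to at most $\kappa+Q\kappa/(2k)=O(kL^2)$. Line 11 adds at most $Q$ facilities. By (1), $|A|=O(kL^3)$.

The points that make requests pay at most $OPT$ in total, because of line 11. Every other point pays $f$ times the bias of its coin in line 7. By (1), those points pay at most $f(2Q+O(L))=O(L\lambda)$ in a phase.

If $OPT\ge1$, the last phase has $\lambda<2\,OPT$, and a geometric sum gives the cost bound. If $OPT=0$, the first phase is critical and $f<1$. A point that makes no request then has $c<1$, so $c=0$. ∎

### 3.2 Analysis of a Single Cell

Fix a cell $(h,\tau)$. Its points lie in $U=\{x\in X:\delta(x,h)\le\tau/m\}$. Put $b=(1+\varepsilon)\rho\tau$.

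**Lemma 3.1.** *Consider a digraph with a loop at every vertex, in which any $m$ vertices include two joined by an arc. Give the vertices weights $w(x)\ge1$ of total $W$. Let $w^+(x)$ and $w^-(x)$ be the weights of the out- and in-neighborhoods of $x$. Then:*

1. *$\max_xw^+(x)\ge W/(2m)$ and $\max_xw^-(x)\ge W/(2m)$;*
2. *$\sum_x w(x)/w^-(x)=O(m\log(2W))$.*

*Proof.* The graph of nonadjacent pairs has no clique of size $m$. By the Motzkin–Straus theorem [26], two vertices drawn independently by weight are equal or adjacent with probability at least $1/m$. Hence $\sum_{x\to x'}w(x)w(x')\ge W^2/(2m)$, and averaging gives part 1.

Apply part 1 to the subgraph induced by $\{x:w^-(x)\le s\}$. It shows that this set has weight at most $2ms$. The vertices with $s/2<w^-(x)\le s$ therefore contribute at most $4m$ to the sum in part 2. Now sum over powers of two $s$. ∎

**Lemma 3.2.** *There is $k'=O(mL^2/\varepsilon)$ such that every $K\subseteq Y$ has a subset $D$ with $|D|\le k'$ and*
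$$\delta(x,D)\le(1+\varepsilon)\rho\max\{\delta(x,K),\tau\}\qquad\text{for all }x\in U.$$

*Proof.* Fix $\theta>0$ with $\theta\ge\tau$, and let $U_\theta=\{x\in U:\delta(x,K)\le\theta\}$. For each $x\in U_\theta$, choose $y_x\in K$ with $\delta(x,y_x)\le\theta$. Draw an arc $x\to x'$ when $\delta(x',y_x)\le\rho\theta$.

Any $m$ pairwise nonadjacent vertices would form a $\rho$-splitter with hub $h$. So Lemma 3.1 applies to every induced subgraph. Repeatedly choose a vertex whose out-neighborhood contains at least a $1/(2m)$ fraction of the remaining vertices, and delete that neighborhood. The facilities $y_x$ of the chosen vertices form a set $D_\theta\subseteq K$ of size $O(mL)$. It serves every point of $U_\theta$ at cost at most $\rho\theta$.

As thresholds, take $1/(2\rho)$ and the powers of $1+\varepsilon$ in $[1,4m\Lambda]$, keeping those that are at least $\tau$. There are $O(L/\varepsilon)$ of them. Let $D$ be the union of the corresponding sets $D_\theta$.

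For $x\in U$, put $z=\max\{\delta(x,K),\tau\}$. If $z=0$, the threshold $1/(2\rho)$ gives $\delta(x,D)\le1/2$, so $\delta(x,D)=0$. Otherwise $1\le z\le2m\Lambda$, and some threshold lies in $[z,(1+\varepsilon)z]$. ∎

**Lemma 3.3.** *For the functions $\phi_D(x)=\max\{\delta(x,D),b\}$ on $U$, with $D\subseteq Y$, the hypothesis of Fact 2.1 holds with $T=O(m^6L^2)$.*

*Proof.* Fix a weighted multiset of total weight $W$. Let $\Theta$ be the set of powers of two in $[1/(2m^5),\Lambda]$ that exceed $b$. Then $|\Theta|=O(L)$.

For $\theta\in\Theta$, draw an arc $x'\to x$ if every facility $y$ with $\delta(x',y)\le\theta$ also has $\delta(x,y)\le m^5\theta$. Any $m$ pairwise nonadjacent vertices would form a blocker with hub $h$. So Lemma 3.1 applies. Let $w^-_\theta(x)$ be the weight of the in-neighborhood of $x$.

Fix $x$ and $D$. Suppose first that $\delta(x,D)\le2m^5b$. Then $\phi_D(x)\le2m^5b$, while $\phi_D\ge b$ everywhere. The share of $x$ in the weighted sum is at most $2m^5w(x)/W$.

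Otherwise, choose a power of two $\theta$ with $m^5\theta<\delta(x,D)\le2m^5\theta$. It belongs to $\Theta$. Every in-neighbor $x'$ of $x$ must have $\delta(x',D)>\theta$. The weighted sum is then at least $\theta\,w_\theta^-(x)$, and the share of $x$ is at most $2m^5w(x)/w_\theta^-(x)$.

Thus the sensitivity of $x$ is at most
$$2m^5\Big(\frac{w(x)}W+\sum_{\theta\in\Theta}\frac{w(x)}{w_\theta^-(x)}\Big).$$
Sum over $x$ and apply part 2 of Lemma 3.1. ∎

### 3.3 Analysis of Algorithm 1

**Theorem 3.2.** *For every cost function $\delta$, every $\rho\ge1$, and every $0<\varepsilon\le1/2$, there is a one-pass algorithm using $k\cdot\mathrm{poly}(w_\rho(\delta),L/\varepsilon)$ bits with the following guarantee. With high probability, its final state determines numbers $v(K)$ such that*
$$\mathrm{cost}(K)\le v(K)\le(1+\varepsilon)\rho\,\mathrm{cost}(K)\qquad\text{for all }K\subseteq Y\text{ with }|K|\le k.$$
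*In particular, it gives a $(1+\varepsilon)\rho$-approximation.*

*Proof.* Condition on an outcome of lines 1–14 that satisfies Theorem 3.1. The samples use independent coins. There are $O(kL^4)$ cells, and
$$B:=\sum_{x\in P}b_x\le\gamma\cdot OPT$$
for a known number $\gamma=O(\rho mL)$. Define
$$V(K)=\sum_{\text{cells }C}\ \min_{D\subseteq K,\ |D|\le k'}\ \sum_{x\in C}\max\{\delta(x,D),b_x\}\ -\ \sum_{x\in P}\big(b_x-\delta(x,K)\big)_+.\tag{2}$$

For a given $D\subseteq K$, the contribution of $x$ to (2) is at least
$$\max\{\delta(x,K),b_x\}-(b_x-\delta(x,K))_+=\delta(x,K).$$
Now take the set $D$ from Lemma 3.2. If $\delta(x,K)\le\tau_x$, then $\delta(x,D)\le b_x$, and the contribution is exactly $\delta(x,K)$. Otherwise, both $\delta(x,D)$ and $b_x$ are at most $(1+\varepsilon)\rho\,\delta(x,K)$. Therefore
$$\mathrm{cost}(K)\le V(K)\le(1+\varepsilon)\rho\,\mathrm{cost}(K).\tag{3}$$

It remains to estimate $V$. Set $\eta=\varepsilon/(1+2\gamma)$.

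In each cell, apply Fact 2.1 to the functions $\phi_D$ with $|D|\le k'$. The logarithm of their number is $O(k'L)$. By Lemma 3.3, each cell needs $\mathrm{poly}(m,L/\varepsilon)$ bits. The first sum in (2) is at most $V(K)+B$, so we obtain it with error at most $\eta(V(K)+B)$.

The shared sample consists of $O(kL/\eta^2)$ independent points, each drawn with probability $b_x/B$ by a weighted reservoir. We also store $B$. The second sum in (2) equals $B$ times the expectation of $(1-\delta(x,K)/b_x)_+$, which lies in $[0,1]$. Hoeffding's inequality and a union bound over at most $|Y|^k$ sets give error at most $\eta B$ for all $K$. If $B=0$, the second sum is zero.

By (3), $B\le\gamma\cdot OPT\le\gamma V(K)$. So the combined estimate $\hat V$ satisfies $|\hat V(K)-V(K)|\le\varepsilon V(K)$. Put $v(K)=\hat V(K)/(1-\varepsilon)$ and rescale $\varepsilon$.

Given the candidates $F$, output the set $K\subseteq F$ that minimizes $v(K)$, together with this value. If the memory bound is ever exceeded, the algorithm stops and fails. ∎

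## 4 Both Patterns Force Quadratic Memory

For $k\ge2$ and $0<\varepsilon<1$, put
$$r=\lfloor k/2\rfloor,\qquad q=k-r+1,\qquad s=\lceil12/\varepsilon\rceil.\tag{4}$$

**Lemma 4.1.** *Let $(t_{ai})$ be uniform in $[s]^{q\times r}$. Suppose that an $S$-bit message about $t$ is decoded into sets $G_1,\dots,G_q\subseteq[r]\times[s]$, each of size at most $r$. Call $(a,i)$ a hit if $(i,t_{ai})\in G_a$. If each row $a$ has at least $\varepsilon r/2$ hits with probability at least $2/3$, then $S=\Omega(\varepsilon k^2)$.*

*Proof.* The expected number of hits is at least $4qr/s$. Fix the coins of the encoder and decoder so that this remains true.

For each fixed message $M$, let $H_M(t)$ count the hits of the sets decoded from $M$. This is a sum of independent indicators with mean at most $qr/s$. Hence $\mathbb E\,e^{H_M}\le e^{2qr/s}$. By Jensen's inequality,
$$e^{4qr/s}\le\mathbb E\,e^{H_{M(t)}(t)}\le\sum_M\mathbb E\,e^{H_M}\le2^Se^{2qr/s}.$$
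So $S\ge2qr/s$. ∎

**Theorem 4.1.** *Suppose that $\delta$ has a $\rho$-splitter of order $m\ge ks$. Then every one-pass $(1-\varepsilon)\rho$-approximation for $\delta^{(k)}$ with $k$ facilities uses $\Omega(\varepsilon k^2)$ bits.*

*Proof.* Index $rs$ of the splitter's pairs as $(x_{i,j},y_{i,j})$, with $(i,j)\in[r]\times[s]$. For each $a\in[q]$ and $i\in[r]$, insert $x_{i,t_{ai}}$ in copy $a$. The message is the final memory state.

To decode row $a$, let $F$ contain all the $y_{i,j}$ of copy $a$ and the hubs of the other $q-1$ copies. Choosing those hubs and the $r$ matching facilities costs at most
$$r\theta+(q-1)r\theta/m\le(1+1/s)r\theta.$$
A successful output therefore costs at most $(1-\varepsilon/2)\rho r\theta$.

This is less than $k\Lambda$, since $\rho\theta<\Lambda$. So the output contains all $q-1$ hubs, and hence at most $r$ of the $y_{i,j}$. Let $G_a$ be their index set, or the empty set if there are more than $r$.

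In copy $a$, every point that is not a hit pays more than $\rho\theta$. A successful output therefore has at least $\varepsilon r/2$ hits. Apply Lemma 4.1. ∎

We next use the INDEX lower bound [21]. Alice holds $N$ bits and sends one message. If Bob can recover any specified bit with probability $2/3$, the message has $\Omega(N)$ bits.

**Theorem 4.2.** *Suppose that $\delta$ has a blocker of order $m\ge4$, and let $k=3m$. Then every one-pass $m$-approximation for $\delta^{(k)}$ with $k$ facilities uses $\Omega(k^2)$ bits. If $\delta$ is a divergence, this also holds for the plain problem.*

*Proof.* Alice holds $t\in\{0,1\}^{m\times m}$. Whenever $t_{ai}=1$, she inserts the point $x_i$ of copy $a$ with multiplicity $3m$. She sends the memory state to Bob, who wants $t_{ai}$.

Let $\Delta=\min_{j\ne i}\delta(x_i,y_{ij})$, so that $m^5\theta<\Delta\le\Lambda$. Let $K_0$ consist of the facilities $y_{ij}$, $j\ne i$, in copy $a$, together with the hubs of the other copies in $[m]$.

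Under $K_0$, the point $x_i$ of copy $a$ costs $\Delta$ per occurrence. All of Alice's other points together cost at most $3m^3\theta<3\Delta/m^2$.

Bob announces $F=K_0$. If $t_{ai}=0$, the reported value is below $3\Delta/m<\Delta$. If $t_{ai}=1$, it is at least $3m\Delta$. This proves the first claim.

For the plain problem, Bob inserts $x_i$ once in copy $m+1$. He extends $K_0$ by the facilities $y_{ij}$ of copy $m+1$, which gives between $m+1$ and $3m-3$ facilities. He then adds hubs of unused copies until he has a set $K_1$ of exactly $k-1$ facilities. Finally, he inserts each member of $K_1$ with multiplicity $\lceil k\Lambda\rceil$.

If $t_{ai}=1$, adding the point $x_i$ of copy $a$ to $K_1$ gives cost at most $2\Delta$. If $t_{ai}=0$, adding the point $x_i$ of copy $m+1$ gives cost below $3\Delta/m^2$.

In both cases a successful output costs at most $2m\Delta<k\Lambda$. It therefore contains $K_1$ and at most one more facility.

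- If $t_{ai}=1$, the extra facility must lie in copy $a$. Otherwise the cost is at least $3m\Delta$.
- If $t_{ai}=0$, it must lie in copy $m+1$. Otherwise the cost is at least $\Delta>3\Delta/m$.

So Bob recovers the bit. ∎

## 5 From Any Ratio to 1+ε

The next theorem concerns a single cost function and a single value of $k$. It needs no copies.

**Theorem 5.1.** *Suppose that $\delta$ has a one-pass $\rho$-approximation for $k$ facilities using $S\ge1$ bits. Then it has a one-pass $(1+\varepsilon)$-approximation using $\rho kS\cdot\mathrm{poly}(L/\varepsilon)$ bits.*

*Proof.* We apply Fact 2.1 to the at most $|Y|^k$ functions $\delta(\cdot,K)$ with $|K|\le k$. It suffices to prove $T=O(\rho SL)$. Rounding weights down to integers changes sensitivities by at most a factor of two. So consider an unweighted multiset $P'$ of at most $2n$ points.

Sort its sensitivities as $s_1\ge s_2\ge\cdots$, and choose $j$ to maximize $js_j$. Their sum is at most $(1+\ln2n)\,js_j$. We may assume $s_j>0$. Each of the first $j$ points $z$ has a set $K_z$ with
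$$\delta(z,K_z)\ge s_j\sum_{x\in P'}\delta(x,K_z)>0.$$

Keep each of these $j$ points independently with probability $s_j/(4\rho)$. Given that $z$ is kept, the other kept points have expected total cost at most $\delta(z,K_z)/(4\rho)$ under $K_z$. By Markov's inequality, with probability at least $1/2$ their cost is at most $\delta(z,K_z)/(2\rho)$.

Consequently there is a set $Z$ of $\lceil js_j/(8\rho)\rceil\le n$ points such that
$$\sum_{x\in Z\setminus\{z\}}\delta(x,K_z)\le\frac{\delta(z,K_z)}{2\rho}\qquad\text{for every }z\in Z.$$

Alice streams any subset of $Z$, and Bob announces $F=K_z$. The reported value is at least $\delta(z,K_z)$ if $z$ is present, and at most half of that otherwise. By INDEX, $|Z|=O(S)$. This gives the bound on $T$. ∎

## 6 The Zero-One Law

For a class $\mathcal C$ of cost functions, define
$$\rho^*(\mathcal C)=\inf\big\{\rho\ge1:\ \text{for some }c,\ \ w_\rho(\delta)\le c\,\ell(\delta)^c\text{ for all }\delta\in\mathcal C\big\},$$
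with $\inf\emptyset=\infty$. Say that $\mathcal C$ has *small blockers* if, for some $c$, every blocker of every $\delta\in\mathcal C$ has order at most $c\,\ell(\delta)^c$. This holds whenever $\rho^*<\infty$.

**Theorem 6.1.** *Let $\mathcal C$ be closed under copies.*

1. *Every fixed ratio $\rho>\rho^*(\mathcal C)$ is achievable in one pass with $k\cdot\mathrm{poly}(L)$ bits.*
2. *For every fixed ratio $1\le\rho<\rho^*(\mathcal C)$ and every $c$, there are $\delta\in\mathcal C$, $n$, and $k\ge L^c$ for which one pass requires $\Omega(k^2)$ bits. The implied constant does not depend on $c$.*
3. *If $\mathcal C$ has small blockers, every fixed ratio above 1 is achievable with $k^2\cdot\mathrm{poly}(L)$ bits.*
4. *A ratio $\mathrm{poly}(L)$ is achievable with $k\cdot\mathrm{poly}(L)$ bits if and only if $\mathcal C$ has small blockers. For a class of divergences, this equivalence also holds for the plain problem.*

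*Proof.* Part 1 is Theorem 3.2, applied at a ratio strictly between $\rho^*$ and $\rho$.

For part 2, fix $\rho'\in(\rho,\rho^*)$ and $\varepsilon>0$ with $(1-\varepsilon)\rho'\ge\rho$. For every $c'$, some $\delta\in\mathcal C$ has a $\rho'$-splitter or a blocker of order $m\ge c'\ell(\delta)^{c'}$. Take $c'$ large enough that $m\ge\max\{\rho,2s,4\}$, where $s$ is as in (4).

Apply Theorem 4.1 with $k=\lfloor m/s\rfloor$, or Theorem 4.2 with $k=3m$. Since $m\le|X|$, the hard instances on $\delta^{(k)}$ have $L=O(\ell(\delta))$. So $k\ge L^c$ when $c'$ is large enough.

Now suppose that $\mathcal C$ has small blockers. Each $\delta\in\mathcal C$ has no blocker of some order $m=\mathrm{poly}(\ell)$, and hence $w_{m^5}(\delta)\le m$. Theorem 3.2 gives ratio $2m^5$ with $k\cdot\mathrm{poly}(L)$ bits. This is one direction of part 4. Theorem 5.1 then gives part 3.

Conversely, suppose that the blockers are not small. Their orders $m$ then exceed every polynomial in $\ell$. Theorem 4.2 shows that ratio $m$ needs $\Omega(km)$ bits on instances with $L=O(\ell)$, including for the plain problem on divergences. This completes part 4. ∎

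The following consequences are proved in Appendix A. Following [9], call an input *$\sigma$-separable* if its optimal cost with $k$ facilities is at most $\sigma^2$ times its optimal cost with $k-1$.

**Corollary 6.1.** *Fix $\alpha\ge1$, and consider the plain problem for symmetric costs on $Y\supseteq X$ that satisfy the $\alpha$-approximate triangle inequality. Every ratio above $\alpha$ is achievable with $k\cdot\mathrm{poly}(L)$ bits. Every fixed ratio in $(1,\alpha)$ is achievable with $k^2\cdot\mathrm{poly}(L)$ bits and requires $\Omega(k^2)$ bits. The lower bound holds with $L=O(\log k)$ on $\sigma$-separable inputs, for any fixed $\sigma\in(0,1)$.*

Thus the $1+O(\sigma^2)$ guarantee that [9] proves for Euclidean $k$-means cannot be extended to the whole semi-metric class in nearly linear memory, for any $\alpha>1$.

For functions of a metric, the law reduces to an asymmetric triangle inequality. Let $g:\mathbb N\to\mathbb N$ be nondecreasing and polynomially bounded, with $g(0)=0<g(1)$. Let $\rho_g$ be the infimum of those $\rho\ge1$ for which some constant $c$ satisfies
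$$g(a+b)\le\rho\,g(a)+c\log_2^c(a+b)\,g(b)\qquad\text{for all integers }a\ge b\ge1.\tag{5}$$

**Corollary 6.2.** *Consider the plain problem with cost $g(d(x,y))$, where $d$ is an integer-valued metric with at most $N$ points and diameter at most $N$. The infimum of the ratios achievable with $k\cdot\mathrm{polylog}(Nn)$ bits is exactly $\rho_g$.*

For example, $\rho_g=1$ for $g(a)=a^p$. If $g$ rounds its argument up to a power of two, then $\rho_g=2$.

**Corollary 6.3.** *Let $\delta(x,y)=\sum_i(x_i\ln(x_i/y_i)-x_i+y_i)$ be the Kullback–Leibler divergence on $\{1,\dots,R\}^d$. There is a one-pass $(1+\varepsilon)$-approximation using $k\cdot\mathrm{poly}(d,\log(Rn),1/\varepsilon)$ bits.*

## A Proofs from Section 6

### A.1 Two Lemmas

**Lemma A.1.** *Suppose that for all points $x,x'$ and facilities $y,h$,*
$$\delta(x',y)\le\rho\,\delta(x,y)+M\max\{\delta(x,h),\delta(x',h)\}.$$
*Then $w_{(1+\varepsilon)\rho}(\delta)=O(\rho+M/\varepsilon)$ for $0<\varepsilon\le1$.*

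*Proof.* In a splitter of order $m$, the hypothesis gives $\delta(x_j,y_i)\le(\rho+M/m)\theta$. In a blocker it gives $\delta(x_i,y_{ij})\le(\rho+M)\theta$. For $m\ge1+\rho+M/\varepsilon$, these bounds exclude both a $(1+\varepsilon)\rho$-splitter and a blocker. ∎

For the lower bounds, we build the choice of candidates into the cost function. Take $q,r,s$ from (4), and numbers $1\le u\le v\le z$. The symmetric divergence $\Gamma(u,v,z)$ has the following points.

- There are $q$ *demand groups*. Group $a$ contains an anchor and points $x^a_{i,j}$ for $(i,j)\in[r]\times[s]$.
- There are $r$ *supply groups*. Group $i$ contains an anchor and points $y_{i,j}$ for $j\in[s]$.

The cost between distinct points of one group is $u$. The cost between $x^a_{i,j}$ and $y_{i,j}$ is $v$. Every other pair of distinct points has cost $z$.

**Lemma A.2.** *Suppose that $z\ge\rho(v+2Hu)$, where $\rho\ge1$ and $H\ge k$ is an integer. Then a one-pass plain $(1-\varepsilon)\rho$-approximation for $\Gamma(u,v,z)$ needs $\Omega(\varepsilon k^2)$ bits. This holds on $\sqrt{k/H}$-separable streams of length $O(kH)$.*

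*Proof.* Insert $x^a_{i,t_{ai}}$ for all $a$ and $i$, and use the memory state as the message in Lemma 4.1. To decode row $a$, append $H$ copies of the anchor of every group except demand group $a$. Call these $k$ groups *heavy*.

Choose the anchors of the heavy demand groups and the points $y_{i,t_{ai}}$. This costs at most
$$rv+(q-1)ru+rHu\le rz/\rho.$$
Any solution that misses a heavy group costs at least $Hz$. This applies to every solution with $k-1$ facilities, which proves separability.

A successful output costs at most $(1-\varepsilon)rz<Hz$. So it has exactly one facility in each heavy group, and none in demand group $a$. It therefore contains at most $r$ of the $y_{i,j}$.

Each point $x^a_{i,t_{ai}}$ pays $z$ unless $y_{i,t_{ai}}$ is chosen. Hence there are at least $\varepsilon r$ hits, and Lemma 4.1 applies. ∎

### A.2 Proof of Corollary 6.1

Two uses of the approximate triangle inequality give the hypothesis of Lemma A.1 with $\rho=\alpha$ and $M=2\alpha^2$. Theorems 3.2 and 5.1 then give the two upper bounds.

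Given a ratio $\alpha'\in(1,\alpha)$, choose $\varepsilon>0$ with $\alpha'\le(1-\varepsilon)\alpha/(1+\varepsilon)$. Put $H=\lceil k/\sigma^2\rceil$ and $v=2H/\varepsilon$.

The cost $\Gamma(1,v,\alpha v)$ satisfies the $\alpha$-approximate triangle inequality. Indeed, costs within a group are at most 1, and any two-step path between different groups has a step of cost at least $v$. Apply Lemma A.2 with $\rho=\alpha/(1+\varepsilon)$. ∎

### A.3 Proof of Corollary 6.2

Suppose that (5) holds for $\rho$ and $c$. Put $M_0=\rho+c\log_2^c(4N)$. Taking $a=b$ in (5) gives $g(2b)\le M_0g(b)$ for $b\le2N$. Together with monotonicity, this yields
$$g(a+b)\le\rho\,g(a)+M_0\,g(b)\qquad\text{for all }0\le a,b\le2N.$$

Let $b=\max\{d(x,h),d(x',h)\}$. Since $d(x',y)\le d(x,y)+2b$, the hypothesis of Lemma A.1 holds with $M=M_0^2$. Theorem 3.2 now gives every ratio above $\rho$.

Conversely, let $1\le\rho<\rho'<\rho_g$, and choose $\varepsilon>0$ with $(1-\varepsilon)\rho'\ge\rho$. For every $c$, there are integers $a\ge b\ge1$ with
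$$g(a+b)>\rho'g(a)+c\log_2^c(a+b)\,g(b).$$
Put $k=H=\lfloor c\log_2^c(a+b)/(2\rho')\rfloor$.

The function $\Gamma(b,a,a+b)$ is a metric. A triangle within one group is equilateral. A triangle meeting two groups has one side $b$ and two sides in $\{a,a+b\}$. A triangle meeting three groups has all its sides in $[a,2a]$.

Applying $g$ to this metric gives $\Gamma(g(b),g(a),g(a+b))$. By Lemma A.2, ratio $\rho$ requires $\Omega(\varepsilon k^2)$ bits on it. Here $\log(Nn)=O(\log(a+b)+\log k)$. As $c$ grows, $k$ exceeds any fixed polynomial in $\log(Nn)$. So $k\cdot\mathrm{polylog}(Nn)$ bits do not suffice. ∎

### A.4 Proof of Corollary 6.3

We compare with the Hellinger distance, as in [13]. Square roots of vectors are taken coordinatewise. The inequality $\ln t\ge1-1/t$ gives
$$\delta(x,y)\ge\|\sqrt x-\sqrt y\|_2^2.$$
Nonzero costs are therefore at least $1/(4R)$. After rescaling the costs, $L=O(d\log(2R)+\log n)$.

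In one coordinate, put $t=\sqrt{x/y}$. For $x\ne y$ in $[1,R]$,
$$\left|\frac{\partial\sqrt{\delta(x,y)}}{\partial\sqrt x}\right|=\frac{\sqrt x\,|\ln(x/y)|}{\sqrt{\delta(x,y)}}\le\frac{2t|\ln t|}{|t-1|}\le2+\ln R.$$
Combining the coordinates by the Euclidean triangle inequality gives
$$\sqrt{\delta(x',y)}\le\sqrt{\delta(x,y)}+(2+\ln R)\,\|\sqrt x-\sqrt{x'}\|_2.$$
The last norm is at most $\sqrt{\delta(x,h)}+\sqrt{\delta(x',h)}$.

Squaring gives the hypothesis of Lemma A.1 with $\rho=1+\varepsilon$ and $M=4(1+1/\varepsilon)(2+\ln R)^2$. Apply Theorem 3.2 and rescale $\varepsilon$. ∎
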